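\documentclass[aps,prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\Tr{\operatorname{Tr}}
\def\LOCC{\operatorname{LOCC}}
\def\arsinh{\operatorname{arsinh}}
\def\artanh{\operatorname{artanh}}

\begin{document}

\title{Exact entanglement and secret-key capacities of Gaussian bipartite unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rate at which a bipartite interaction generates entanglement is an optimization over local quantum memories of unbounded size. We solve this optimization for every Gaussian unitary on finitely many bosonic modes, assisted by local operations and classical communication and subject to a mean photon-number constraint on its inputs. The quantum and secret-key-agreement capacities coincide, and it suffices to feed the interaction with Gaussian states. The common capacity can be computed to accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$, the number of modes, the photon budget and the norm of the symplectic matrix. For the lossless beamsplitter we obtain an explicit formula with a single angle left to optimize, at every transmissivity and energy. It is attained with one memory mode per party, and it determines the capacities of all lossless passive interferometers.
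\end{abstract}

\maketitle

\textit{Introduction}---Light beams meeting at a beamsplitter, coupled mechanical oscillators, and light crossing a polarized atomic ensemble are all described by Hamiltonians quadratic in the canonical variables. The resulting Gaussian unitaries are the basic bipartite interactions of continuous-variable physics. If Alice controls one side of such an interaction and Bob the other, how much entanglement or secret key can they extract per use?

For finite-dimensional unitaries, the entanglement capacity is the largest increase in entanglement entropy that one use can cause \cite{BHLS,LHL}. This formula is hard to evaluate. The input may already be entangled, it may involve local memories of any size, and the formula gives no indication of how large they have to be \cite{BHLS,LSW}. Exact values were found in special cases, such as product Hamiltonians \cite{DVCLP,CLVV}. B\"auml, Das and Wilde \cite{BDW} avoided the unbounded memories by using entanglement measures whose increase is not helped by prior entanglement. They obtained a semi-definite upper bound for entanglement generation, introduced and bounded the secret-key-agreement capacity, and evaluated the first bound for a qubit analogue of the beamsplitter.

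For bosonic interactions, entanglement generation has been optimized or bounded within the class of Gaussian states \cite{WEP,KHGC,Eisert}. These results do not give capacities, since they leave open what non-Gaussian inputs and memories can do. The usual extremality argument \cite{WGC} does not close the gap, because the entanglement gain is a difference of two concave functions. Finite-energy two-way capacities were recently determined for the pure-loss channel \cite{Pir,FMLG}. There one port of the beamsplitter is in the vacuum and one output is lost, whereas here both ports are actively used.

In this paper, we determine the quantum and private capacities of every Gaussian bipartite unitary under a mean photon-number constraint, with local operations and classical communication (LOCC) free. We show that Gaussian inputs are optimal and that the capacity itself, rather than a bound on it, is efficiently computable. We then solve the optimization explicitly for the beamsplitter.

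The proof gradually mixes an arbitrary input with a nearly optimal Gaussian one. Interpolating toward a Gaussian and rotating pairs of inputs are established ideas in classical information theory, where they give the classical counterpart of Proposition~\ref{prop} below \cite{LV,GN}. Heat-flow arguments have also yielded bosonic entropy inequalities, including ones with quantum memory \cite{KS,DT}. Our additional step is to replace the state, separately at each instant of the interpolation, by a pure Gaussian state with the same entangling rate. This construction was suggested by the quantum central limit theorem for fluctuation operators \cite{GVV}.

\medskip
\textit{Quantum and Private Capacities}---Logarithms are natural. An $n$-mode system has quadratures $r=(x_1,p_1,\dots,x_n,p_n)^T$ with $[r_j,r_k]=i\Omega_{jk}$. Its second-moment matrix is $\Gamma_{jk}=\langle r_jr_k+r_kr_j\rangle$, so the vacuum has $\Gamma=I$ and the mean photon number is $(\Tr\Gamma-2n)/4$. Gaussian states, channels and unitaries are taken without displacements. We use standard facts about them from \cite{Holevo}, including continuity of the entropy at bounded energy.

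Let $U$ be a Gaussian unitary acting as $r\mapsto Tr$ on $n$ modes $Z=AB$, where Alice holds $A$ and Bob holds $B$. As in \cite{BDW}, a protocol starts from a product state and alternates $m$ uses of $U$ with LOCC channels. The local operations need not be Gaussian, and the memories have arbitrary dimension and energy. We require only that the mean total photon number entering $U$, averaged over the $m$ uses, be at most $E>0$. The capacity $Q^{2\to2}_{\LOCC}(U,E)$ is the supremum of the rates at which maximally entangled states can be produced with fidelity tending to one. The capacity $P^{2\to2}_{\LOCC}(U,E)$ is defined in the same way for private states \cite{HHHO}.

A \emph{spectral list} is a finite list of pairs $(\tau_l,W_l)$, with $0<|\tau_l|\le1$ real and $W_l\ge0$ a complex $2n\times2n$ matrix. The list must be invariant under $(\tau,W)\mapsto(-\tau,\overline W)$ and satisfy $\sum_l\tau_lW_l=i\Omega$. With it we associate
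\begin{equation}\label{list}
\Gamma=\sum_lW_l,\qquad M(s)=\sum_l\frac{(1-s^2)\tau_l^2}{1-s\tau_l}\,W_l\quad(-1<s<1).
\end{equation}
Lemma~\ref{calc} shows that these lists describe the Gaussian states of $Z$ and Alice's memory.

\begin{theorem}\label{main}
For every Gaussian unitary $U$ on $n$ modes and every $E>0$,
\begin{equation}\label{cap}
Q^{2\to2}_{\LOCC}(U,E)=P^{2\to2}_{\LOCC}(U,E)
=\sup\ \frac12\int_0^1\ln\frac{\det\,[TM(s)T^T]_A}{\det\,[M(s)]_A}\,ds ,
\end{equation}
where $[\cdot]_A$ is Alice's diagonal block and the supremum is over spectral lists with $\Tr\Gamma\le4E+2n$. For rational $T$ and $E$, this number can be computed to additive error $\varepsilon$ in time polynomial in $n$, $\|T\|$, $E$, $1/\varepsilon$ and the length of the description of $T$ and $E$. The algorithm also returns a Gaussian input, with polynomially many memory modes, whose entanglement gain is within $\varepsilon$ of the capacity.
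\end{theorem}

Theorem~\ref{main} rests on an extremal property of pairs of channels. Let $\mathcal N_j:Z\to A_j$, $j=0,1$, be Gaussian channels acting as $\Gamma\mapsto X_j\Gamma X_j^T+Y_j$. An \emph{input} is a state $\rho_{ZL}$, where the memory $L$ consists of a finite-dimensional system and finitely many modes, and all modes have finite energy. A \emph{Gaussian input} is a centered Gaussian state of $Z$ and finitely many memory modes. The \emph{gain} of an input is
\begin{equation}
\Delta(\rho)=S(A_1L)-S(A_0L).
\end{equation}
Fix a bounded convex set $\mathcal C$ of real positive semidefinite matrices that contains every such matrix lying below one of its elements. An input is \emph{admissible} if the second-moment matrix of $Z$ belongs to $\mathcal C$. Centering an input preserves its gain and its admissibility, so we assume that inputs are centered.

\begin{proposition}\label{prop}
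The supremum of $\Delta$ over admissible inputs equals its supremum over admissible Gaussian inputs.
\end{proposition}

For Theorem~\ref{main} we take $\mathcal N_0=\Tr_B$, $\mathcal N_1=\Tr_B[U\cdot U^\dagger]$ and $\mathcal C=\{\Gamma\ge0:\Tr\Gamma\le4E+2n\}$. If Bob holds a purification of $\rho_{ZL}$, then $\Delta(\rho)$ is the increase in entanglement entropy caused by $U$. Appendix~B shows that both capacities equal $\sup\Delta$. Equation~\eqref{cap} then follows from Proposition~\ref{prop} and Lemma~\ref{calc}. The algorithm is in Appendix~C.

To prove the proposition, we first describe Gaussian inputs. If the covariance matrix of $ZL$ has blocks $\Gamma$, $\Gamma_{ZL}$ and $\Gamma_L$, define the Schur complement
\[
M(s)=\Gamma+is\Omega-\Gamma_{ZL}(\Gamma_L+is\Omega)^{-1}\Gamma_{ZL}^T .
\]
The channel $\mathcal N_j$ maps it to $X_jM(s)X_j^T+Y_j(s)$. Here $Y_j(s)=Y_j+is(\Omega-X_j\Omega X_j^T)$ is positive semidefinite by complete positivity.

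\begin{lemma}\label{calc}
The pairs $(\Gamma,M)$ of Gaussian inputs are exactly those in \eqref{list}; in particular, they form a convex set. They satisfy
\begin{equation}\label{entropy}
S(Z|L)=\frac12\int_0^1\ln\det M(s)\,ds+n(1-\ln2),\qquad
\frac{1-|s|}{\|\Gamma\|}I\le M(s)\le2\Gamma .
\end{equation}
\end{lemma}

\noindent\emph{Proof.} A covariance matrix $V$ with symplectic eigenvalues $\nu_l$ has $\det(V+is\Omega)=\prod_l(\nu_l^2-s^2)$. Each $\nu_l$ contributes $\frac12\int_0^1\ln(\nu_l^2-s^2)\,ds+1-\ln2$ to the entropy. Applying this to $ZL$ and to $L$ gives the entropy formula.

Take a Gaussian purification on $ZL\hat L$. By the normal form of pure Gaussian states \cite{BR}, $Z\hat L$ splits into modes $a_l$, each of which is in the vacuum or forms a two-mode squeezed vacuum with a mode of $L$. Let $a_l$ have covariance matrix $\nu_lI$, put $\tau_l=1/\nu_l$, and expand the quadratures of $Z$ as
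\begin{equation}\label{expand}
r=\sum_l\sqrt{\tau_l}\,(v_la_l+\overline v_la_l^\dagger).
\end{equation}
The Schur complement for the single mode $a_l$ is $(1-s^2)(\nu_l-is\Omega)^{-1}$. Hence \eqref{list} holds for the list formed by the pairs $(\tau_l,v_lv_l^\dagger)$ and their conjugates, and $\sum\tau_lW_l=i\Omega$ expresses the commutation relations. Conversely, given a list, split the matrices with $\tau_l>0$ into rank-one terms. Then \eqref{expand} defines canonical quadratures, and we let $L$ purify the thermal modes $a_l$.

Finally, $M(s)\le\Gamma+is\Omega\le2\Gamma$ and $M(s)\ge(1-|s|)\sum_l\tau_l^2W_l$. Positivity of $\sum_l\left(\begin{smallmatrix}1&\tau_l\\ \tau_l&\tau_l^2\end{smallmatrix}\right)\otimes W_l$ gives $\sum_l\tau_l^2W_l\ge\Omega^T\Gamma^{-1}\Omega\ge I/\|\Gamma\|$. \hfill$\square$

\smallskip
Now fix an admissible Gaussian input $\gamma_{Z'L'}$. Given an admissible input $\rho_{ZL}$ and an angle $t\in[0,\pi/2]$, apply to $\rho\otimes\gamma$ the rotation
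\[
O_t:\quad r\mapsto r\cos t+r'\sin t,\qquad r'\mapsto r'\cos t-r\sin t .
\]
From the rotated state we form two new inputs. Applying $\mathcal N_0$ to $Z'$ gives an input $\rho_t$ on $Z$ with memory $LL'A_0'$. Applying $\mathcal N_1$ to $Z$ instead gives an input $\gamma_t$ on $Z'$ with memory $LL'A_1$. Both are admissible by convexity of $\mathcal C$, and both are Gaussian if $\rho$ is. Put $h_\rho(t)=\Delta(\rho_t)$, so that $h_\rho(0)=\Delta(\rho)$ and $h_\rho(\pi/2)=\Delta(\gamma)$.

\begin{lemma}\label{mix}
Up to a constant, $h_\rho(t)$ is the entropy $S(A_1A_0'LL')$ of the rotated state. If $\cos t'=\cos t\cos\zeta$, with all angles in $[0,\pi/2]$, then
\begin{equation}\label{exchange}
h_\rho(t')-h_\rho(t)=\Delta(\gamma)-\Delta(\tilde\gamma),
\end{equation}
where $\tilde\gamma$ is the input on $Z'$ obtained by mixing $\rho_t$ with a fresh copy of $\gamma$ at angle $\zeta$.
\end{lemma}

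\noindent\emph{Proof.} Write $S_{jk}=S(A_jA_k'LL')$. Then $\Delta(\rho_t)=S_{10}-S_{00}$ and $\Delta(\gamma_t)=S_{11}-S_{10}$. An orthogonal mixing of two systems commutes with $\mathcal N_j\otimes\mathcal N_j$, so $S_{00}$ and $S_{11}$ do not depend on $t$. This proves the first claim, and also the conservation law
\[
\Delta(\rho_t)+\Delta(\gamma_t)=\Delta(\rho)+\Delta(\gamma).
\]
It remains to show that $\Delta((\rho_t)_\zeta)=\Delta(\rho_{t'})$. The two successive rotations form an orthogonal $3\times3$ matrix with upper left entry $\cos t'$. Such a matrix factors as $(1\oplus R_1)(O_{t'}\oplus1)(1\oplus R_2)$ with $R_1,R_2\in O(2)$. The state $\gamma\otimes\gamma$ is invariant under applying $R_2$ to both its inputs and its memories, so $R_2$ can be traded for a unitary on the memory. The matrix $R_1$ passes through $\mathcal N_0\otimes\mathcal N_0$ and also becomes a unitary on the memory. What remains is $\rho_{t'}$ with an uncorrelated extra memory. \hfill$\square$

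\smallskip
The next lemma, proved in Appendix~A, is what allows us to pass from Gaussian to arbitrary inputs.

\begin{lemma}\label{tangent}
For every admissible input $\rho$, the function $h_\rho$ is continuously differentiable. For every $t$ there is an admissible Gaussian input $\sigma$, depending on $t$, with $h_\sigma'(t)=h_\rho'(t)$.
\end{lemma}

\noindent\emph{Proof of Proposition~\ref{prop}.} We may add noise $\eta I$ to both $Y_j$ and let $\eta\to0$ at the end. For a fixed input, the gain converges by continuity of the entropy. For admissible Gaussian inputs it converges uniformly. Indeed, suppose the outputs have at most $n'$ modes and covariance matrices of norm at most $b$. Applying \eqref{entropy} to the outputs shows that the gain changes by at most
\begin{equation}\label{noise}
n'\int_0^1\ln\Big(1+\frac{\eta b}{1-s}\Big)ds\le2n'\sqrt{\eta b}.
\end{equation}
So assume $Y_j(s)\ge\eta I$. For an admissible Gaussian $\sigma$, Lemmas~\ref{calc} and~\ref{mix} show that $h_\sigma(t)$ is a constant plus $\frac12\int_0^1\ln\det\mathbb M_t(s)\,ds$, where
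\begin{equation}\label{joint}
\mathbb M_t=(X_1\oplus X_0)\,O_t\,(M_\sigma\oplus M_\gamma)\,O_t^T(X_1\oplus X_0)^T+Y_1(s)\oplus Y_0(s)\ \ge\ \eta I .
\end{equation}
Since $M_\sigma$ and $M_\gamma$ are uniformly bounded, $|h_\sigma'|,|h_\sigma''|\le K$ for a constant $K$ that is independent of $\sigma$ and $\gamma$.

Choose $\gamma$ with gain within $\delta$ of the Gaussian supremum, where $\delta>0$ is small. For Gaussian $\sigma$, the input $\tilde\gamma$ in \eqref{exchange} is Gaussian and admissible. Thus $h_\sigma(t')\ge h_\sigma(t)-\delta$ whenever $t'\ge t$. Taylor's formula on an interval of length $\sqrt\delta$ having $t$ as an endpoint gives $h_\sigma'(t)\ge-(1+K)\sqrt\delta$ for every $t$. By Lemma~\ref{tangent}, the same bound holds for $h_\rho'(t)$, for every admissible $\rho$. Integration gives
\[
\Delta(\rho)\le\Delta(\gamma)+\tfrac\pi2(1+K)\sqrt\delta ,
\]
and we let $\delta\to0$. \hfill$\square$

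\smallskip
The same interpolation certifies optimality in the nonconcave problem \eqref{cap}. Let $\rho=\sigma$ be Gaussian in Lemma~\ref{mix}, and abbreviate $F=M_{\sigma_t}-M_\gamma$. Taking a Schur complement gives
\begin{align}
M_{\tilde\gamma}&=M_\gamma+\sin^2\!\zeta\;F-\sin^2\!\zeta\cos^2\!\zeta\;FX_1^TD^{-1}X_1F,\label{step}\\
D&=X_1(\cos^2\!\zeta\,M_{\sigma_t}+\sin^2\!\zeta\,M_\gamma)X_1^T+Y_1(s).\nonumber
\end{align}
If $D$ is bounded below, then $M_{\tilde\gamma}-M_\gamma=O(\zeta^2)$, and so a first-order optimality condition at $\gamma$ controls the right side of \eqref{exchange} up to $O(\zeta^4)$. We use this next, and again in Appendix~C.

\medskip
\textit{The Beamsplitter}---Let $U_\theta$ map Alice's and Bob's modes $(a,b)$ to $(a\cos\theta+b\sin\theta,\ b\cos\theta-a\sin\theta)$, where $0\le\theta\le\pi/2$. With $g(x)=(x+1)\ln(x+1)-x\ln x$, define
\begin{equation}
\mathcal S_N(\phi)=2g\!\left(\frac{\sqrt{1+4N(N+1)\sin^2\phi}-1}{2}\right).
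\end{equation}

\begin{theorem}\label{bs}
For every $\theta\in[0,\pi/2]$ and $N>0$,
\begin{equation}\label{bsformula}
Q^{2\to2}_{\LOCC}(U_\theta,2N)=P^{2\to2}_{\LOCC}(U_\theta,2N)
=\max_{0\le\phi\le\pi/2-\theta}\big[\mathcal S_N(\phi+\theta)-\mathcal S_N(\phi)\big].
\end{equation}
An optimal input consists of two local two-mode squeezed vacua, with $N$ photons per mode, whose signal modes have already passed through $U_\phi$.
\end{theorem}

This input has $N$ photons in each port, so \eqref{bsformula} also holds if each party has a separate budget $N$.

\smallskip
\noindent\emph{Proof.} The case $\theta=0$ is trivial. For $\theta=\pi/2$, the Araki--Lieb inequality and subadditivity give $\Delta\le S(A_0)+S(A_1)\le2g(N)$, which is attained at $\phi=0$. Assume $0<\theta<\pi/2$.

\emph{The candidate.} Put $\mu=2N+1$ and $c^2=\mu^2-1$. For real $\nu$ with $|\nu|\ge1$, write
\[
y=\frac{\nu^2-1}{c^2},\qquad q(y)=y\int_0^1\frac{ds}{\nu^2-s^2}=\frac{y\artanh(1/\nu)}{\nu},\qquad q(0)=0 .
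\]
Then $\mathcal S_N'(\phi)=2c^2q(\sin^2\phi)\cot\phi$. This is positive on $(0,\pi/2)$ and vanishes at the endpoints, so a maximizer $\phi_0$ in \eqref{bsformula} is interior. Set $\phi_1=\phi_0+\theta$, $y_j=\sin^2\phi_j$, $\nu_j^2=1+c^2y_j$ and $q_j=q(y_j)$. Stationarity says that $q_0\cot\phi_0=q_1\cot\phi_1$. Therefore $\kappa:=q_1-q_0$ is positive, and the addition formulas for sine and cosine give
\begin{equation}\label{trig}
\kappa(y_1-y_0)=(q_0+q_1)\sin^2\theta,\qquad
\kappa(q_0y_1-q_1y_0)-q_0q_1\sin^2\theta=-\kappa^2y_0y_1 .
\end{equation}

Let $\gamma$ be the input in the theorem with $\phi=\phi_0$. We work in the basis of the two signal modes before $U_{\phi_0}$. In this basis, $A_j$ is the mode with coefficients $u_j=(\cos\phi_j,\sin\phi_j)^T$. A hat denotes the compression of a $4\times4$ matrix to the $+1$ eigenspace of $i\Omega$. The matrix $M_\gamma$ commutes with $\Omega$, and
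\[
\hat M_\gamma(s)=\operatorname{diag}\Big(\frac{1-s^2}{\mu-s},\ \mu+s\Big),\qquad
w_j(s):=u_j^T\hat M_\gamma(s)u_j=\frac{\nu_j^2-s^2}{\mu-s}.
\]
The matrix $X_jM_\gamma(s)X_j^T$ has eigenvalues $w_j(s)$ and $w_j(-s)$, which are bounded away from zero. By \eqref{entropy}, $\Delta(\gamma)=\mathcal S_N(\phi_1)-\mathcal S_N(\phi_0)$.

\emph{First-order optimality.} The derivative of $\Delta$, as a function of $M$, at $M_\gamma$ is the linear functional
\[
\ell(M)=\frac12\int_{-1}^1\Big[\frac{u_1^T\hat M(s)u_1}{w_1(s)}-\frac{u_0^T\hat M(s)u_0}{w_0(s)}\Big]ds ,
\]
and $\ell(M_\gamma)=0$. We claim that $\ell(M)\le0$ for every admissible list. Define
\[
k_j(\nu)=\int_0^1\frac{(1-s^2)\,ds}{(\nu^2-s^2)(\nu_j^2-s^2)}=\frac{q(y)-q_j}{y-y_j},\qquad
\mathsf K(\nu)=k_1u_1u_1^T-k_0u_0u_0^T ,
\]
and $\Lambda=(1-c^2q_1)u_1u_1^T-(1-c^2q_0)u_0u_0^T$. Substituting \eqref{list} gives
\begin{equation}\label{linear}
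\ell(M)=\sum_l\Tr\Big(\hat W_l\big[\tau_l\Lambda+(\mu-1/\tau_l)\,\mathsf K(1/\tau_l)\big]\Big).
\end{equation}
Here $\sum\tau_l\hat W_l=I$, $\sum\Tr\hat W_l=\frac12\Tr\Gamma\le2\mu$ and $\Tr\Lambda=-c^2\kappa$. Suppose that
\begin{equation}\label{certificate}
\mathsf B(\nu):=\mu\kappa I-\frac\kappa\nu\operatorname{diag}(\mu^2,1)-(\mu-\nu)\mathsf K(\nu)\ge0\qquad(|\nu|\ge1).
\end{equation}
Then \eqref{linear} gives $\ell(M)\le-c^2\kappa+2\mu^2\kappa-\kappa(\mu^2+1)=0$, as claimed.

By continuity it suffices to prove \eqref{certificate} for $|\nu|>1$ and $\nu\ne\mu$. Put $d=k_0-k_1>0$. Since $y_jk_j=yk_j-q+q_j$, we have
\[
\mathsf K_{22}=\kappa-yd,\qquad\mathsf K_{11}=-\kappa-(1-y)d,\qquad\det\mathsf K=-k_0k_1\sin^2\theta .
\]
With $\alpha=\mu d/c^2>0$ and $\beta=\kappa/\nu-\nu d/c^2$, these identities give
\begin{gather*}
\mathsf B_{11}=(\mu-\nu)^2(\alpha-\beta),\qquad\mathsf B_{22}=(\nu^2-1)(\alpha+\beta),\\
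\det\mathsf B=(\mu-\nu)^2f,\qquad f:=\kappa^2/\nu^2+\kappa d-k_0k_1\sin^2\theta .
\end{gather*}
If $f\ge0$, then $\alpha^2\ge\beta^2$, both diagonal entries are nonnegative, and \eqref{certificate} follows. Insert $k_j=(q-q_j)/(y-y_j)$ into $f$ and use \eqref{trig}. The term linear in $q$ cancels, leaving
\begin{equation}\label{chord}
\frac{\nu^2}{y}(y-y_0)(y-y_1)\,f
=\kappa^2\big(\mu^2y+1-y_0-y_1-c^2y_0y_1\big)-\sin^2\theta\;y\arsinh^2\!\frac1{c\sqrt y}.
\end{equation}
The function $z\mapsto\arsinh^2\sqrt z$ is concave, because its derivative is $2u/\sinh2u$ with $u=\arsinh\sqrt z$. Its perspective $y\arsinh^2(1/(c\sqrt y))$ is therefore concave too. So the right side of \eqref{chord} is convex in $y$. It vanishes at $y_0$ and $y_1$ because the left side does, and hence it has the sign of $(y-y_0)(y-y_1)$. Thus $f\ge0$.

\emph{Global optimality.} By Theorem~\ref{main}, it suffices to show $\Delta(\sigma)\le\Delta(\gamma)$ for admissible Gaussian $\sigma$. We may assume that $M_\sigma(s)$ is bounded below by a positive constant. To arrange this, take a convex combination with the admissible thermal function $\mu I+is\Omega$. As its weight tends to zero, the gain converges by \eqref{entropy} and dominated convergence.

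Fix $0<t<\pi/2$. The matrix multiplying $M_\sigma$ in \eqref{joint} has block rows $\cos t\,X_1$ and $-\sin t\,X_0$. It is invertible because $\sin\theta\neq0$. Hence $\mathbb M_t(s)$ is bounded below uniformly in $s$, and so is its Schur complement $X_1M_{\sigma_t}X_1^T$. Equation~\eqref{step} now gives $M_{\tilde\gamma}=M_\gamma+O(\zeta^2)$ uniformly in $s$. Since the $w_j$ are bounded below,
\[
\Delta(\tilde\gamma)=\Delta(\gamma)+\ell(M_{\tilde\gamma})+O(\zeta^4)\le\Delta(\gamma)+O(\zeta^4).
\]
In \eqref{exchange} we have $t'-t\sim\frac12\zeta^2\cot t$, so $h_\sigma'(t)\ge0$. Therefore $\Delta(\sigma)=h_\sigma(0)\le h_\sigma(\pi/2)=\Delta(\gamma)$. \hfill$\square$

\smallskip
As an example, a balanced beamsplitter with one photon per port has a capacity of about $3.14$ bits per use. Prior entanglement matters most at weak coupling. For fixed $N$, the unentangled input $\phi=0$ yields $O(\theta^2\ln(1/\theta))$, whereas the capacity is $\theta\max_\phi\mathcal S_N'(\phi)+o(\theta)$. At $N=1$ and $\theta=0.01$, the two rates are about $0.0055$ and $0.053$ bits. As $N\to\infty$, the slope $\max_\phi\mathcal S_N'$ is asymptotic to $4N\max_u(u/\cosh u)$, or about $2N\times1.9123$ bits. The constant $1.9123$ is the known capacity of the Ising Hamiltonian \cite{DVCLP,CLVV}.

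Theorem~\ref{bs} also covers every lossless passive interferometer. By the cosine--sine decomposition, such a unitary consists of beamsplitters $U_{\theta_j}$ on disjoint pairs of modes, preceded and followed by local passive unitaries. Apply the beamsplitters one at a time, counting the other modes as memory. The total gain is the sum of the individual gains, each bounded by \eqref{bsformula}, and products of optimal inputs attain these bounds. Both capacities therefore equal
\[
\max_{N_j\ge0,\ 2\sum_jN_j\le E}\ \sum_j\ \max_{0\le\phi\le\pi/2-\theta_j}\big[\mathcal S_{N_j}(\phi+\theta_j)-\mathcal S_{N_j}(\phi)\big].
\]

\medskip
\textit{Summary and Outlook}---Under a mean photon-number constraint, the LOCC-assisted quantum and private capacities of a Gaussian bipartite unitary are equal, are approached by Gaussian inputs, and can be approximated efficiently. For lossless passive optics they are given by explicit formulas. Only the states fed to the interaction are Gaussian: the protocol still uses entanglement concentration and dilution. Our converse concerns vanishing error. We have not treated the assistance by positive-partial-transpose operations considered in \cite{BDW}, or interactions that lose light to an environment. These are natural next questions, as is an explicit evaluation of \eqref{cap} for the two-mode squeezer.

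\medskip
\textit{Appendix A: Proof of Lemma~\ref{tangent}}---Purify $\rho$, and purify $\gamma$ by a Gaussian system $\hat L'$. Dilate $\mathcal N_1$ on $Z$ and $\mathcal N_0$ on $Z'$ to Gaussian unitaries with vacuum ancillas. After the rotation and the dilations, we have a pure state $\Psi_t$. Call $A_1A_0'LL'$ its left side and everything else its right side. By Lemma~\ref{mix}, $h_\rho(t)$ is the entanglement entropy of $\Psi_t$, up to a constant.

Call the outputs of the two dilations, together with $L'$ and $\hat L'$, the \emph{marked} modes. Then $\Psi_t=e^{-itH}\Psi_0$, where $H$ is quadratic in the marked modes and does not depend on $\rho$. Write $H$ as a sum of one-sided terms and $\sum H_{xy}\,x\otimes y$, where $x$ and $y$ run over the left and right marked quadratures. The generator of $O_t$ is bilinear in $r$ and $r'$, and $\rho\otimes\gamma$ is a product with finite second moments. Hence $\Psi_t$ is continuously differentiable in norm, and $\|\dot\Psi_t\|$ is constant.

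\emph{The entangling rate.} We need an infinite-dimensional form of the Schmidt-basis formula of \cite{DVCLP,CLVV}. Write $\Psi_t=\sum_i\sqrt{p_i}\,|ii\rangle$. Adding idle systems if necessary, complete the Schmidt vectors to bases by vectors with $p_i=0$. We claim that $h_\rho$ is $C^1$, with
\begin{equation}\label{rate}
h_\rho'(t)=-2\sum_{p_i>p_j>0}\sqrt{p_ip_j}\,\ln\frac{p_i}{p_j}\ \sum_{x,y}H_{xy}\operatorname{Im}(x_{ij}y_{ij}).
\end{equation}

Let $f_\delta(p)=-\int_0^p\ln(u+\delta)\,du$. As $\delta\downarrow0$, the sum $\sum_if_\delta(p_i)$ converges to the entanglement entropy plus one. Since $f_\delta$ is analytic near $[0,1]$, this sum is $C^1$ in $t$, with derivative
\begin{equation}\label{reg}
-2\sum_i\ln(p_i+\delta)\sqrt{p_i}\operatorname{Re}\langle ii|\dot\Psi_t\rangle .
\end{equation}
By Cauchy--Schwarz and $\ln(1+z)\le z^a/a$ for $0<a\le1$, this differs from its value at $\delta=0$ by at most
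\[
2\|\dot\Psi_t\|\,a^{-1}\delta^a\Big(\sum_ip_i^{1-2a}\Big)^{1/2}.
\]
The left side of $\Psi_t$ consists of a finite-dimensional system and finitely many modes, say $n''$, with bounded energy. With the $p_i$ in decreasing order, $\sum_ip_i\,i^{1/n''}$ is therefore bounded uniformly in $t$. For small $a$, H\"older's inequality then bounds $\sum_ip_i^{1-2a}$ uniformly. So the derivatives converge uniformly, and $h_\rho$ is $C^1$.

Schmidt vectors with $p_i>0$ have finite energy in the marked modes. Thus $\langle ii|\dot\Psi_t\rangle=-i\langle ii|H|\Psi_t\rangle$, with $H$ read as a quadratic form. The one-sided terms of $H$ have real matrix elements here and do not contribute to \eqref{reg}. The term $x\otimes y$ has matrix element $\sum_j\sqrt{p_j}\,x_{ij}y_{ij}$. Pairing $(i,j)$ with $(j,i)$ gives \eqref{rate} with $\ln[(p_i+\delta)/(p_j+\delta)]$ in place of $\ln(p_i/p_j)$. For $p_i>p_j$,
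\begin{equation}\label{dom}
\sqrt{p_ip_j}\,\ln(p_i/p_j)\le p_i-p_j\le p_i .
\end{equation}
Moreover, $\sum_{ij}p_i|x_{ij}|^2$ and $\sum_{ij}p_i|y_{ij}|^2$ are finite. Dominated convergence proves \eqref{rate}.

\emph{The Gaussian replacement.} Fix $t$, and let $G$ be the matrix of two-point functions of the marked quadratures in $\Psi_t$. Its entries are
\[
\langle xx'\rangle=\sum_{ij}p_ix_{ij}x'_{ji},\qquad
\langle yy'\rangle=\sum_{ij}p_iy_{ij}y'_{ji},\qquad
\langle xy\rangle=\sum_{ij}\sqrt{p_ip_j}\,x_{ij}y_{ij}.
\]
For each pair $e=(i,j)$ with $p_i>p_j\ge0$, introduce a left mode $a_e$ and a right mode $b_e$. Put them in the two-mode squeezed vacuum with Schmidt probabilities proportional to $(p_j/p_i)^l$, $l=0,1,\dots$. Then $\langle a_ea_e^\dagger\rangle$, $\langle a_e^\dagger a_e\rangle$ and $\langle a_eb_e\rangle$ are $p_i$, $p_j$ and $\sqrt{p_ip_j}$, each divided by $p_i-p_j$. Define
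\[
x^e=\sqrt{p_i-p_j}\,(x_{ij}a_e+x_{ji}a_e^\dagger),\qquad
y^e=\sqrt{p_i-p_j}\,(y_{ij}b_e+y_{ji}b_e^\dagger).
\]
The two-point matrix $G_e$ of these operators is exactly the contribution of $(i,j)$ and $(j,i)$ to $G$. Evaluating the right side of \eqref{rate} for this squeezed state and these operators gives exactly the term $R_e$ indexed by $e$ in \eqref{rate}, where $R_e=0$ if $p_j=0$. The remainder $G-\sum_eG_e$ comes from pairs with $p_i=p_j$. It is a Gram matrix, and it is real by the symmetry $i\leftrightarrow j$.

By \eqref{dom}, $|R_e|$ is at most a constant times $\Tr G_e$. In finite dimensions, the mean of a probability distribution on a set lies in the convex hull of that set. Apply this to the points $(G_e,R_e)/\Tr G_e$, with probabilities proportional to $\Tr G_e$. We obtain weights $\lambda_e\ge0$, only finitely many of them nonzero, such that
\[
\sum_e\lambda_eG_e=\sum_eG_e,\qquad\sum_e\lambda_eR_e=h_\rho'(t).
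\]
Keep only those squeezed states, and put $\tilde x=\sum_e\sqrt{\lambda_e}\,x^e$ and $\tilde y=\sum_e\sqrt{\lambda_e}\,y^e$. Their two-point matrix has the same imaginary part as $G$, so they obey the canonical commutation relations. We may therefore identify them with the marked quadratures and complete them to a canonical basis on each side. The result is a centered pure Gaussian state $\tilde\Psi$ of the marked modes and finitely many extra modes on each side. Its marked covariance matrix is at most that of $\Psi_t$. Evaluating \eqref{rate} in the product Fock basis shows that its entangling rate under $H$ is $\sum_e\lambda_eR_e=h_\rho'(t)$.

Now undo the dilations and the rotation on $\tilde\Psi$, which preserves the inequality between covariance matrices. In the original state, $Z'L'\hat L'$ and the ancillas were in a pure Gaussian state. Its covariance matrix has determinant one, so no other covariance matrix lies below it. These modes are consequently in the same pure state as before, and they factor out. What remains is a pure Gaussian state of $Z$ and the extra modes, whose covariance matrix on $Z$ is at most that of $\rho$. Taking the left extra modes as memory defines an admissible Gaussian input $\sigma$. Its interpolation passes through $\tilde\Psi$ at time $t$, so $h_\sigma'(t)=h_\rho'(t)$. \hfill$\square$

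\medskip
\textit{Appendix B: The coding theorem}---We adapt the argument of \cite{BHLS} to the energy constraint and to secret key. Let $C=\sup\Delta$ over admissible inputs for $U$. Maximally entangled states are private states, so it suffices to show $P^{2\to2}_{\LOCC}\le C\le Q^{2\to2}_{\LOCC}$.

\emph{Converse.} Let the parties keep purifications of their initial states and the environments of their local operations until the end. Conditioned on the classical transcript, the state is then pure at all times. Local instruments do not increase its average entanglement entropy. A use of $U$ changes the entropy of each branch by its gain, which has modulus at most $S(A_0)+S(A_1)$. The energy constraint makes the averages of these quantities finite. Hence the final average entanglement entropy $\bar S$ is at most $m$ times the gain averaged over uses and branches.

By the convex-hull fact used in Appendix~A, a mixture of finitely many branches has the same average gain and the same average photon number. Record the branch label in Alice's memory $L$. Next apply channels to $L$ that keep increasing finite-dimensional subspaces and reset their complements. This leaves the state of $Z$ unchanged. The gain equals $S(A_1)-S(A_0)-I(A_1;L)+I(A_0;L)$, and each mutual information converges, by data processing and lower semicontinuity. Thus $\bar S\le mC$.

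Dephasing each final branch in its Schmidt basis and averaging produces a separable state. By joint convexity, the relative entropy of the actual final state with respect to it is at most $\bar S$. Suppose the output has fidelity at least $1-\varepsilon$ with a private state of key dimension $d_K$. It then passes the corresponding privacy test with probability at least $1-\varepsilon$, whereas every separable state passes with probability at most $1/d_K$ \cite{HHHO,WTB}. Data processing gives $(1-\varepsilon)\ln d_K\le mC+\ln2$.

\emph{Achievability.} Assume $C>0$. By Proposition~\ref{prop}, there is an admissible Gaussian input with gain close to $C$. Give Bob a Gaussian purification of it and truncate all modes at a large photon number. This gives a finite-dimensional pure state $\psi$ with nearly the same gain and photon number. Let $S_0<S_1$ be the entanglement entropies of $\psi$ and $U\psi$.

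In each cycle, the parties dilute an amount $k(S_0+o(1))$ of maximal entanglement into $\psi^{\otimes k}$, apply $U^{\otimes k}$, and concentrate the result into an amount $k(S_1-o(1))$. The errors vanish as $k\to\infty$ \cite{BBPS}. Concentration needs only typical subspaces, so it applies to the finite-entropy state $U\psi$. The inputs always lie in the truncated space, so their mean photon number per use converges to that of $\psi$. Any small excess over $E$ is removed by feeding the vacuum to a small fraction of the uses.

The first cycle can be supplied with $O(k)$ further uses. Indeed, $C>0$ implies that $T$ is not block diagonal. Feed each input mode with half of a weak local two-mode squeezed vacuum. Some output of one party is then correlated with the memory of the other, so the pure output state is entangled and can be concentrated. Letting first $k$ and then the number of cycles grow achieves the rate $S_1-S_0$. \hfill$\square$

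\medskip
\textit{Appendix C: The algorithm}---Add noise $\eta$ as in the proof of Proposition~\ref{prop}. By \eqref{noise}, an inverse-polynomial $\eta$ changes all admissible Gaussian gains by at most $\varepsilon/4$. Below, $K$ denotes a bound polynomial in $n$, $\|T\|$, $E$ and $1/\varepsilon$, which may change between occurrences. Let $\ell_\gamma$ be the derivative of the noisy gain, as a function of $M$, at $M_\gamma$. Since $Y_j(s)\ge\eta I$, all admissible Gaussian $\sigma$ and $\gamma$ satisfy
\begin{equation}\label{smooth}
|\Delta(\sigma)-\Delta(\gamma)-\ell_\gamma(M_\sigma-M_\gamma)|\le K\sup_s\|M_\sigma(s)-M_\gamma(s)\|^2 .
\end{equation}
Also $|\ell_\gamma(F)|\le K\int_{-1}^1\|F(s)\|\,ds$ for every matrix function $F$.

We first show that approximate first-order optimality implies approximate global optimality. Let $0<\zeta<1$, and suppose that
\begin{equation}\label{gap}
\ell_\gamma(M_\sigma-M_\gamma)\le\zeta^4\quad\text{for all admissible Gaussian }\sigma .
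\end{equation}
By \eqref{exchange}, \eqref{step} and \eqref{smooth}, one mixing step of angle $\zeta$ lowers $h_\sigma$ by at most $K\zeta^4$. Starting from $t=0$, after $\lceil\zeta^{-3}\rceil$ steps we have $\cos t\le e^{-1/(2\zeta)}\le2\zeta$. Since $|h_\sigma'|\le K$, it follows that $\Delta(\sigma)\le\Delta(\gamma)+K\zeta$ for every $\sigma$. Choose an inverse-polynomial $\zeta$ for which this error is at most $\varepsilon/4$.

To find such a $\gamma$, restrict the $\tau_l$ to multiples of $1/J$. Any list can be moved to this grid by sharing each $W_l$ between the two neighboring grid points, preserving $\sum W_l$ and $\sum\tau_lW_l$. Weight at $\tau=0$ can then be dropped, which only lowers $\Gamma$. The kernel in \eqref{list} takes values in $[0,2]$, and its second derivative in $\tau$ is at most $4/(1-|s|)^2$. So $M(s)$ changes in norm by at most
\[
\|\Gamma\|\min\big\{2,\ J^{-2}(1-|s|)^{-2}\big\},
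\]
whose integral over $s$ is $O(\|\Gamma\|/J)$. For a polynomial $J$, the supremum of the left side of \eqref{gap} is therefore within $\zeta^4/4$ of its maximum over lists on the grid.

That maximum is a semi-definite program of polynomial size. Its feasible set is bounded. Since $E>0$, it has an explicit relative interior point, obtained from the vacuum list $\big(\pm1,(I\pm i\Omega)/2\big)$ by adding a small multiple of $I$ at every nonzero grid point. The coefficients of the program are integrals of explicit functions, bounded by $K$ and with derivatives bounded by $K/(1-|s|)$. The program can thus be set up and solved to accuracy $\zeta^4/4$ in polynomial time.

Now run the conditional-gradient method \cite{FW}, starting from the vacuum. If the computed value is at most $\zeta^4/2$, then \eqref{gap} holds and we stop. Otherwise, move toward the computed solution by a fixed fraction $\zeta^4/K$. By \eqref{smooth}, this raises the gain by at least $\zeta^8/K$. Since $|\Delta|\le K$, the method stops after polynomially many steps. The noiseless gain of the final input is within $3\varepsilon/4$ of the capacity, and its noisy gain is within $\varepsilon/2$. We output the latter, evaluated by numerical integration. By the proof of Lemma~\ref{calc}, the final input needs at most $2nJ$ memory modes per party. \hfill$\square$

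\end{document}
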